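# Minimax Density Estimation in the Convolution Structure Model with Self-Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lepski and Willer, using kernels, and Cao and Zeng, using wavelets, estimate a density from partially contaminated data at nearly the error-free rate, provided that the noise is known and satisfies a Fourier condition. This paper treats noise that consists of further copies of the signal and is therefore unknown. One observes sums of $N\ge1$ independent copies of $X\in\mathbb R^d$, where $N$ has a known law with an exponential moment and generating function $G$. When no support or moment condition is put on $X$, the zeros of $G'$ in the closed unit disc decide the problem. If there are none, the minimax $L^p$ risk ($1\le p<\infty$) equals the error-free risk up to dimension-free constants, over every convex class closed under convolution with probability measures. If all of them lie on the unit circle, we find the exact order of the additional risk over Besov balls of bounded densities for $2\le p<\infty$. If one lies inside, the density is not identifiable. For $h=(1-\alpha)f+\alpha f*f$ the threshold is $\alpha=1/3$, and at this value the minimax mean integrated squared error on the line saturates at $n^{-3/4}$.

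**Keywords:** generalized deconvolution; decompounding; adaptive density estimation; minimax rate; Besov space

## 1. Introduction

Density estimation from i.i.d. error-free observations is well understood. Donoho et al. [1] obtained adaptive and nearly optimal wavelet estimators over Besov balls, and Goldenshluger and Lepski [2] treated densities on $\mathbb R^d$ without support restrictions.

In the convolution structure model of Hesse [3] and Lepski and Willer [4,5], one observes i.i.d. copies of

$$Z=X+\varepsilon Y. \tag{1}$$

Here $X,Y,\varepsilon$ are independent, $X$ and $Y$ have densities $f$ and $g$, and $\varepsilon$ is Bernoulli with known mean $\alpha$. For $\alpha<1$, the kernel estimator of [5] and the wavelet estimator of Cao and Zeng [6] attain the error-free rate up to logarithms, although the clean observations are not labelled. Both assume that $g$ is known and that $1-\alpha+\alpha g^{ft}$ stays away from zero, where $g^{ft}(t):=\int e^{-it\cdot x}g(x)\,dx$.

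Often the contamination is the signal itself, as when a detector records two pulses as one or two cells are measured together. Then $g=f$, and $Z$ has density

$$h=(1-\alpha)f+\alpha f*f. \tag{2}$$

The noise is now unknown, the equation is nonlinear, and a Fourier condition would be an assumption on the unknown $f$. We ask when the error-free accuracy survives.

We allow any number of summands. Let $Z_1,\dots,Z_n$ be i.i.d. copies of

$$Z=X_1+\dots+X_N, \tag{3}$$

where the $X_i\in\mathbb R^d$ are i.i.d. with density $f$, and $N\geq1$ is independent of them and unobserved. Throughout, the probabilities $\pi_k:=P\{N=k\}$ are known and $G(z):=\sum_{k\ge1}\pi_kz^k$ has radius of convergence larger than one. The density of $Z$ is

$$h=G(f):=\sum_{k\ge1}\pi_kf^{*k},\qquad\text{so that}\qquad h^{ft}=G(f^{ft}).$$

Model (2) corresponds to $G(z)=(1-\alpha)z+\alpha z^2$.

Recovering $f$ in (3) is also called decompounding. The Poisson case was studied by Buchmann and Grübel [7] and van Es et al. [8]. Duval [9] and Comte et al. [10] invert a power series when the intensity per observation is small. Coca [11] obtained adaptive $L^p$ rates over Besov balls on the line at any intensity, under tail assumptions. For other laws of $N$, Bøgsted and Pitts [12] treat nonnegative summands, and Belomestny et al. [13] obtain minimax rates under joint conditions on the laws of $N$ and $X$. We know of no earlier result that determines which laws of $N$ permit the error-free rate when nothing beyond smoothness is assumed about $f$.

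Let $\mathbb D$ be the closed unit disc and put

$$\mathcal Z:=\{z\in\mathbb D:\ G'(z)=0\}.$$

This set is finite and does not contain $1$. We call $G$

- *subcritical* if $\mathcal Z$ is empty;
- *critical* if $\mathcal Z$ is a nonempty subset of the unit circle;
- *supercritical* if $\mathcal Z$ meets the open disc.

In the critical case, $m$ denotes the largest order of a zero of $G'$ in $\mathcal Z$.

We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and $A\sim B$ for a two-sided bound. The exponent conjugate to $p$ is $p'$. Norms of functions of the frequency $t$ are taken with respect to $(2\pi)^{-d}dt$, so that the Hausdorff–Young inequalities hold with constant one.

The first result is a stability inequality that needs no smoothness.

**Theorem 1.** *Let $G$ be subcritical and $1\le p\le\infty$. There is a constant $C$, depending only on $G$ and $p$, such that all densities $f_1,f_2\in L^p(\mathbb R^d)$ satisfy*

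$$\|f_1-f_2\|_p\le C\,\|G(f_1)-G(f_2)\|_p. \tag{4}$$

**Remark 1.** A subcritical $G$ need not be injective on $\mathbb D$. An example is the Poisson law with parameter $\lambda>\pi$, conditioned to be positive. The usual remedy is to follow a branch of $G^{-1}$ along the empirical characteristic function [8,11]. This needs control at every frequency of an interval, which is not uniform in $f$ without a tail condition. Our proof shows instead that a change of branch cannot be hidden in a small set of frequencies.

For a class $\mathcal F$ of densities in $L^p$, $1\le p<\infty$, define

$$R_n(\mathcal F):=\inf_{\tilde f}\sup_{f\in\mathcal F}\big(E\|\tilde f-f\|_p^p\big)^{1/p}$$

in model (3). Let $R_n^0(\mathcal F)$ be the same quantity for error-free data, that is, for $N\equiv1$.

We call $\mathcal F$ *admissible* if it is convex and $f*\nu\in\mathcal F$ for all $f\in\mathcal F$ and all probability measures $\nu$. In that case $f\in\mathcal F$ implies $G(f)\in\mathcal F$. Anisotropic Nikol'skii balls are admissible, and so are the Besov balls

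$$B^s_{r,q}(L):=\{f \text{ a density on }\mathbb R^d:\ \|f\|_{B^s_{r,q}}\le L\}$$

with the Littlewood–Paley norm. For these we always assume $1<r\le\infty$, $1\le q\le\infty$, $s>d/r$ and $L>0$, so their members are uniformly bounded.

Next we define the estimator. Let $\hat h\in L^p$ be any estimator of $h$ based on $Z_1,\dots,Z_n$, such as a wavelet thresholding estimator or the estimator of [2]. For a density $\phi\in L^p$ and subcritical $G$, put

$$\Gamma(\phi):=\|G(\phi)-\hat h\|_p .$$

For critical $G$ and $p\ge2$, put instead

$$\Gamma(\phi):=\|G(\phi)-\hat h\|_p+\big\|w_\phi\,\big(G(\phi^{ft})-h_n^{ft}\big)\big\|_{p'},\qquad w_\phi:=\frac{|\phi^{ft}|^2}{\big(\gamma+\operatorname{dist}(\phi^{ft},\mathcal Z)\big)^m}, \tag{5}$$

where $h_n^{ft}(t):=n^{-1}\sum_le^{-it\cdot Z_l}$ and $\gamma:=n^{-1/(2m+2)}$. Fix a sequence that is dense among the densities in $L^p$ for the norm $\|\cdot\|_1+\|\cdot\|_p$. Given a tolerance $\eta>0$, let $\hat f$ be its first member with $\Gamma(\hat f)\le\inf\Gamma+\eta$. Since $\Gamma$ is continuous in this norm, $\hat f$ exists and

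$$\Gamma(\hat f)\le\Gamma(f)+\eta. \tag{6}$$

**Theorem 2.** *Let $G$ be subcritical and $1\le p<\infty$. There is $C=C(G,p)$ such that $\|\hat f-f\|_p\le C(\|\hat h-h\|_p+\eta)$ for every density $f\in L^p$. Moreover, for all $n$, all $d$ and every admissible class $\mathcal F$,*

$$\frac{1}{4\,EN}\,R_n^0(\mathcal F)\le R_n(\mathcal F)\le C\,R_n^0(\mathcal F).$$

*The left inequality holds for every $G$.*

At criticality a new rate appears.

**Theorem 3.** *Let $G$ be critical, $2\le p<\infty$ and $\mathcal F=B^s_{r,q}(L)$. Then, as $n\to\infty$,*

$$R_n(\mathcal F)\sim R_n^0(\mathcal F)+n^{-\theta},\qquad \theta:=\frac{2+(d+1)(1-1/p)}{4(m+1)}.$$

*With $\eta=1/n$ and $n\ge2$, the estimator $\hat f$ satisfies, uniformly in $f\in\mathcal F$,*

$$\big(E\|\hat f-f\|_p^p\big)^{1/p}\lesssim\big(E\|\hat h-h\|_p^p\big)^{1/p}+n^{-\theta}+n^{-1/2}\ln n. \tag{7}$$

**Theorem 4.** *If $G$ is supercritical, every ball $B^s_{r,q}(L)$ contains densities $f_1\ne f_2$ with $G(f_1)=G(f_2)$, so that $\inf_nR_n(B^s_{r,q}(L))>0$. If $G$ is not supercritical, the map $f\mapsto G(f)$ is injective on the set of all densities.*

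For $d=1$ and $p=r=2$, the classical error-free risk is $R_n^0\sim n^{-s/(2s+1)}$ (see [20]). In model (2) with $\alpha>0$, the only zero of $G'$ is $-(1-\alpha)/(2\alpha)$. Theorems 2–4 therefore give the following.

**Corollary 1.** *In model (2) with $d=1$, $p=2$ and $s>1/2$,*

$$R_n^2\big(B^s_{2,q}(L)\big)\sim\begin{cases}n^{-\frac{2s}{2s+1}},&0\le\alpha<1/3,\\[2pt] n^{-\min\{\frac{2s}{2s+1},\,\frac34\}},&\alpha=1/3,\\[2pt] 1,&1/3<\alpha\le1.\end{cases}$$

**Remark 2.** The passage from $\hat h$ to $\hat f$ does not use $s,r,q$ or $L$, and $h$ belongs to the same ball as $f$. Thus $\hat f$ inherits the adaptivity of $\hat h$, with no further logarithmic loss.

**Remark 3.** Poisson and negative binomial laws, conditioned to be positive, are subcritical for all parameter values. So Theorem 2 applies to the nonzero increments of a compound Poisson process of any known intensity, in any dimension and without tail assumptions. A binomial law with $k\ge2$ trials, conditioned to be positive, is critical at success probability $1/2$, with $m=k-1$. The law $1+\mathrm{Poisson}(\lambda)$ is critical at $\lambda=1$, with $m=1$.

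The classes used in [1,6] have a fixed compact support, and there the threshold disappears. Let $B^s_{r,q}(L,M)$ consist of the members of $B^s_{r,q}(L)$ supported in $[-M,M]^d$.

**Proposition 1.** *If $\pi_1>0$, then (4) holds for $f_1,f_2\in B^s_{r,q}(L,M)$ and $1\le p\le\infty$, whatever the set $\mathcal Z$. The constant now depends also on the ball.*

In model (2), such an $f$ gives $h\in B^s_{r,q}(L,2M)$. Minimizing $\|G(\phi)-\hat h\|_p$ over $B^s_{r,q}(L,M)$ then transfers the error-free rates to every $\alpha<1$.

## 2. Preliminaries

For two densities $f_1,f_2$ we write

$$u:=f_1-f_2,\qquad v:=G(f_1)-G(f_2),\qquad U:=u^{ft},\qquad V:=v^{ft}.$$

Lebesgue measure is denoted by $|\cdot|$.

If $A$ is analytic near $\mathbb D^2$, its Taylor coefficients are absolutely summable. Reading products as convolutions, $A(f_1,f_2)$ is a measure with transform $A(f_1^{ft},f_2^{ft})$, and its total variation is bounded in terms of $A$ alone. In particular, $v=Q(f_1,f_2)*u$, where

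$$Q(z_1,z_2):=\frac{G(z_1)-G(z_2)}{z_1-z_2},\qquad Q(z,z)=G'(z).$$

The Hausdorff–Young and Hölder inequalities give

$$\|V^2\|_{p'}=\|V\|_{2p'}^2\le\|v\|_{(2p')'}^2\le\|v\|_1\|v\|_p\le2\|v\|_p. \tag{8}$$

The first lemma says that the Fourier transform of a bounded measure cannot pass between two separated sets without spending a comparable time between them. Its proof adapts an idea from the work of Green and Konyagin [14] and Sanders [15] on the Littlewood problem modulo a prime: an intermediate value argument is combined with almost periodicity on a Bohr set.

**Lemma 1.** *Let $K_0,K_1$ be disjoint closed subsets of $\mathbb D^2$. Let $F=(\nu_1^{ft},\nu_2^{ft})$, where $\nu_1,\nu_2$ are complex measures on $\mathbb R^d$ of total variation at most one. Put $E_i:=F^{-1}(K_i)$ and $E_*:=\mathbb R^d\setminus(E_0\cup E_1)$. If $E_1$ is bounded, then $|E_1|\le C|E_*|$, where $C$ depends only on $K_0$ and $K_1$.*

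**Proof.** By the Stone–Weierstrass theorem, there is a real polynomial $\Theta$ in the real and imaginary parts of the coordinates such that $|\Theta|\le1/8$ on $K_0$ and $|\Theta-1|\le1/8$ on $K_1$. Then $H:=\Theta(F)$ is the transform of a measure whose total variation is bounded in terms of $\Theta$. This bound is preserved by restriction to a line and by affine changes of variable. By Fubini's theorem we may assume $d=1$.

We claim that $|E_*\cap I|\ge c|I|$ for every interval $I$ with $|E_1\cap I|=|I|/2$. We may take $I=[0,1]$. Multiply $H$ by a fixed function in $C_c^\infty(-1,2)$ that equals one on $I$, and expand with period $2\pi$. On $I$ this gives

$$H(t)=\sum_{j\ge1}a_je^{in_jt},\qquad |a_1|\ge|a_2|\ge\cdots,\qquad\sum_j|a_j|\le M_0,$$

with distinct integers $n_j$ and $M_0=M_0(\Theta)\ge1$. Since $|a_j|\le M_0/j$, Parseval's and Chebyshev's inequalities show that

$$\Big|\Big\{t\in I:\ \Big|\sum_{j>l}a_je^{in_jt}\Big|>\tfrac1{16}\Big\}\Big|\le\frac{512\pi M_0^2}{l}.$$

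Let $J:=\lceil32\pi M_0\rceil$ and $b_k:=J^{-k}/2$. The symmetric set

$$T_k:=\{|\tau|\le1/2:\ |e^{in_j\tau}-1|\le1/(16M_0)\text{ for all }j\le k\}$$

has measure at least $b_k$. To see this, cut the circle into $J$ equal arcs. On some subset of $[0,1/2]$ of measure at least $b_k$, each of the first $k$ exponentials stays in a single arc, and differences of points of this subset lie in $T_k$.

Put $k_0:=1$ and $k_{i+1}:=\lceil2048\pi M_0^2/b_{k_i}\rceil$. For some $i<\lceil16M_0\rceil$ we have $\sum_{k_i<j\le k_{i+1}}|a_j|\le1/16$. Set $k:=k_i$ and $H_1(t):=\operatorname{Re}\sum_{j\le k}a_je^{in_jt}$. Then $|H-H_1|\le1/8$ on $I$, outside an exceptional set of measure at most $b_k/4\le1/8$.

Suppose that $|E_*\cap I|<b_k/4$. Then both $E_0\cap I$ and $E_1\cap I$ contain non-exceptional points, so $H_1$ takes a value at most $1/4$ and a value at least $3/4$ on $I$. Hence $H_1(t_0)=1/2$ for some $t_0\in I$. The set $(t_0+T_k)\cap I$ has measure at least $b_k/2$, and $|H_1-1/2|\le1/16$ on it. Its non-exceptional points satisfy $|H-1/2|\le3/16$ and so belong to $E_*$. Thus $|E_*\cap I|\ge b_k/4$, a contradiction. Since $k$ is bounded in terms of $M_0$, the claim follows.

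By Lebesgue's density theorem and the boundedness of $E_1$, almost every point of $E_1$ is the centre of an interval in which $E_1$ has density $1/2$. Vitali's covering lemma gives disjoint such intervals $I_l$ with $|E_1|\le5\sum_l|I_l|\le5c^{-1}|E_*|$. □

The next lemma needs a classical bound for sumsets.

**Kneser's inequality** ([16]). *Nonempty compact subsets $A,B$ of the circle $\mathbb R/D\mathbb Z$ satisfy $|A+B|\ge\min\{D,|A|+|B|\}$.*

The use of sumsets for level sets of characteristic functions goes back to Halász [17], and reduction modulo the diameter appears in Ruzsa [18].

**Lemma 2.** *Let $|\zeta|=1$ and $\zeta\ne1$. For every density $f\in L^2$ and all $0<\delta\le\delta(\zeta)$,*

$$\big|\{t:\ |f^{ft}(t)-\zeta|\le\delta\}\big|\le C(\zeta,d)\,\delta^{(d+1)/2}\,\|f\|_2^2.$$

**Proof.** Call this set $\Omega$. It is compact, and we may assume that it contains a point $t_0$, which is nonzero for small $\delta$. Let $X$ have density $f$, put $e_t:=e^{-it\cdot X}$, and let $\|\cdot\|$ be the $L^2$ norm of random variables. Then

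$$\|e_t-\zeta\|^2\le2|f^{ft}(t)-\zeta|. \tag{9}$$

Put $a:=\sqrt{2\delta}$ and $k:=\lfloor|1-\zeta|/(16a)\rfloor$, so that $k\sim\delta^{-1/2}$. The function $\psi(t):=\|e_t-1\|$ is continuous, even and subadditive. It is at most $2a$ on $\Omega-\Omega$, and $\psi(t_0)\ge|1-\zeta|/2$. Choose $\tau_1,\dots,\tau_k$ on the segment $[0,t_0]$ with $\psi(\tau_j)=3ja$. The translates $\Omega+\tau_j$ are pairwise disjoint.

Let $S:=\Omega\cup(\Omega+t_0)$, and write $lS$ for the sum of $l$ copies of $S$. For $y\perp t_0$, let $S_y$ and $\Omega_y$ be the slices on the line $y+\mathbb Rt_0$. If $S_y$ is nonempty, its convex hull contains $k$ disjoint translates of $\Omega_y$, so its diameter $D$ is at least $k|\Omega_y|$.

Translate the slice so that $\{0,D\}\subset S_y\subset[0,D]$. Then $2kS_y\supset kS_y+\{0,D,\dots,kD\}$, and Kneser's inequality on $\mathbb R/D\mathbb Z$ gives

$$|2kS_y|\ge k\min\{D,k|S_y|\}\ge k^2|\Omega_y|.$$

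The slice of $2kS$ over $2ky$ contains $2kS_y$. Integrating, we get $|2kS|\ge(2k)^{d-1}k^2|\Omega|$.

For $t\in2kS$, the variable $e_t$ is within $4ka\le1/2$ of a unimodular constant in the norm $\|\cdot\|$, so $|f^{ft}(t)|\ge1/2$. Plancherel's formula gives $|2kS|\lesssim\|f\|_2^2$, and the lemma follows. □

The following lemma replaces Theorem 1 in the critical case.

**Lemma 3.** *Let $G$ be critical, $2\le p<\infty$ and $0<\gamma\le1$. For densities $f_1,f_2\in L^p$, define $w_{f_1},w_{f_2}$ by (5) and put*

$$\Delta:=\big\|\min\{w_{f_1},w_{f_2}\}\,(|V|+\gamma^{m+1})\big\|_{p'}.$$

*Then $\|u\|_p\lesssim\|v\|_p+\Delta$, with a constant independent of $f_1$, $f_2$ and $\gamma$.*

**Proof.** For $(z_1,z_2)\in\mathbb D^2$ and $\zeta\in\mathcal Z$, put

$$\rho_\zeta:=|z_1-\zeta|+|z_2-\zeta|,\qquad \rho:=\min_{\zeta\in\mathcal Z}\rho_\zeta.$$

We write $\rho_\zeta(t)$ and $\rho(t)$ for their values at $(f_1^{ft}(t),f_2^{ft}(t))$. Note that $|U|\le\rho\le4$ and

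$$\min\{w_{f_1},w_{f_2}\}\ge\min\{|f_1^{ft}|,|f_2^{ft}|\}^2(\gamma+\rho)^{-m}. \tag{10}$$

*Step 1: near the diagonal.* Let $c_0\le1/4$ be small. If $|z_1-z_2|\le2c_0\rho$, then $\operatorname{dist}(z_1,\mathcal Z)\ge\rho/4$. Factoring out the zeros of $G'$ shows that $|G'(z)-G'(z_1)|\le|G'(z_1)|/2$ on the segment $[z_1,z_2]$. Hence $|Q(z_1,z_2)|\gtrsim\rho^m$. On the set $\mathcal G:=\{t:|U|\le2c_0\rho\}$ we obtain

$$\rho^m|U|\lesssim|V|,\qquad |U|\lesssim\frac{|V|+\gamma^{m+1}}{(\gamma+\rho)^m}. \tag{11}$$

The second bound follows from the first if $\rho\ge\gamma$, and from $|U|\le\rho$ otherwise.

*Step 2: translation from a critical point to the point $1$.* Put $\Lambda:=(20/c_0)^2$. Fix $\delta_0\le1/64$ so small that $\rho_\zeta\le2\delta_0$ implies $\rho=\rho_\zeta$, and that $|Q|\ge1/2$ when both arguments are within $4\sqrt{\delta_0}$ of $1$. This is possible because $Q(1,1)=EN\ge1$.

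Let $\mu_\zeta:=\inf_t\rho_\zeta(t)$, and call $\zeta$ *active* if $2\Lambda\mu_\zeta\le\delta_0$. For active $\zeta$, the Riemann–Lebesgue lemma shows that the infimum is attained at some $t_\zeta$. It is positive, because $|f_i^{ft}(t)|<1$ for $t\ne0$ and $\zeta\ne1$. Put $\mathcal N_\zeta:=\{t:\rho_\zeta(t)\le2\delta_0\}$.

Let $t\in\mathcal N_\zeta$ and let $X$ have density $f_i$. By (9),

$$\|e_{t-t_\zeta}-1\|=\|e_t-e_{t_\zeta}\|\le2\sqrt{2\rho(t)}\le4\sqrt{\delta_0}.$$

Hence $|f_i^{ft}(t-t_\zeta)|\ge1/2$ for $i=1,2$, and $|U(t-t_\zeta)|\le2|V(t-t_\zeta)|$. Moreover,

$$f_i^{ft}(t)-\zeta f_i^{ft}(t-t_\zeta)=E\big[(e_{t-t_\zeta}-1)(e_{t_\zeta}-\zeta)\big]+f_i^{ft}(t_\zeta)-\zeta,$$

which has modulus at most $5\sqrt{\mu_\zeta\rho(t)}$ by the Cauchy–Schwarz inequality. Therefore $|U(t)|\le2|V(t-t_\zeta)|+10\sqrt{\mu_\zeta\rho(t)}$. By the choice of $\Lambda$,

$$|U(t)|\le4|V(t-t_\zeta)|\quad\text{if }\ \Lambda\mu_\zeta\le\rho_\zeta(t)\le2\delta_0\ \text{ and }\ |U(t)|\ge c_0\rho(t). \tag{12}$$

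*Step 3: the smallest scale.* For active $\zeta$, let

$$\mathcal B_\zeta:=\{t:\ \rho_\zeta\le\Lambda\mu_\zeta,\ |U|\ge2c_0\rho_\zeta\}\subset\mathcal N_\zeta.$$

Every point of $\mathcal N_\zeta\setminus\mathcal B_\zeta$ is covered by (11) or (12). On $\mathcal N_\zeta$ and on $\mathcal N_\zeta-t_\zeta$, both transforms $f_i^{ft}$ have modulus at least $1/2$. Thus (10) gives

$$\|U1_{\mathcal N_\zeta\setminus\mathcal B_\zeta}\|_{p'}\lesssim\Delta.$$

To treat $\mathcal B_\zeta$, rescale by

$$\xi_i:=\frac{\bar\zeta f_i^{ft}-1}{\mu_\zeta},\qquad F_i:=\frac1{1-\xi_i}=\frac{\mu_\zeta}{1+\mu_\zeta-\bar\zeta f_i^{ft}}.$$

The geometric series shows that $F_i$ is the transform of a measure of total variation at most one, however small $\mu_\zeta$ is. Write $|\xi|:=|\xi_1|+|\xi_2|=\rho_\zeta/\mu_\zeta\ge1$. Using $\xi_i=1-1/F_i$ as coordinates on $\mathbb D^2$, with $|\xi|=\infty$ when $F_1F_2=0$, define

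$$K_1:=\{1\le|\xi|\le\Lambda,\ |\xi_1-\xi_2|\ge2c_0|\xi|\},$$

$$K_0:=\{|\xi|\ge2\Lambda\}\cup\{|\xi_1-\xi_2|\le c_0|\xi|\}.$$

These sets are closed, disjoint and independent of $f_1,f_2$. In Lemma 1 we have $E_1=\mathcal B_\zeta$, which is bounded, and $E_*\subset\mathcal N_\zeta\setminus\mathcal B_\zeta$. Also $|U|\le\Lambda\mu_\zeta$ on $E_1$ and $|U|\ge c_0\mu_\zeta$ on $E_*$. Lemma 1 therefore gives $\|U1_{E_1}\|_{p'}\lesssim\|U1_{E_*}\|_{p'}$. If $\mathcal N$ is the union of the $\mathcal N_\zeta$ over active $\zeta$, we conclude that

$$\|U1_{\mathcal N}\|_{p'}\lesssim\Delta. \tag{13}$$

*Step 4: away from the critical points.* Put $\delta_\zeta:=\delta_0$ for active $\zeta$ and $\delta_\zeta:=\delta_0/(4\Lambda)$ otherwise. For inactive $\zeta$ we then have $\rho_\zeta(t)>2\delta_\zeta$ for all $t$. Apply Lemma 1 to $F=(f_1^{ft},f_2^{ft})$ with

$$K_1:=\{|z_1-z_2|\ge2c_0\rho\}\cap\bigcap_{\zeta\in\mathcal Z}\{\rho_\zeta\ge2\delta_\zeta\},$$

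$$K_0:=\{|z_1-z_2|\le c_0\rho\}\cup\bigcup_{\zeta\in\mathcal Z}\{\rho_\zeta\le\delta_\zeta\}.$$

Only finitely many such pairs of sets can occur, so the constant is uniform. The set $\mathcal B:=F^{-1}(K_1)$ is bounded, because $|U|\gtrsim1$ on it.

If $t\in E_*$, then $|U(t)|>c_0\rho(t)\gtrsim1$. In addition, either $t\in\mathcal G$, or $\delta_0<\rho_\zeta(t)<2\delta_0$ for an active $\zeta$. By (11) and (12), either $|V(t)|\ge c$ or $|V(t-t_\zeta)|\ge c$. With (8), this yields

$$|\mathcal B|^{1/p'}\lesssim|\{|V|\ge c\}|^{1/p'}\lesssim\|V^2\|_{p'}\lesssim\|v\|_p.$$

Outside $\mathcal N\cup\mathcal B$ we have $t\in\mathcal G$ and $\rho\gtrsim1$, so $|U|\lesssim|V|$ there. Combining these bounds with (8), (10) and (13), we obtain

$$\|U^2\|_{p'}+\|(f_1^{ft}f_2^{ft})^2U\|_{p'}\lesssim\|v\|_p+\Delta. \tag{14}$$

*Step 5: return to $L^p$.* Since $G'(0)\ne0$, we can take the Taylor polynomial $A$ of degree three of $1/G'$ at zero. Then $1-A(z)G'(z)=z^4H(z)$ with $H$ analytic near $\mathbb D$. The function $1-A(z_1)Q(z_1,z_2)-z_1^2z_2^2H(z_1)$ vanishes on the diagonal, so it equals $(z_1-z_2)B(z_1,z_2)$ with $B$ analytic near $\mathbb D^2$. Multiplying by $z_1-z_2$ and substituting $f_1,f_2$ gives

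$$u=A(f_1)*v+B(f_1,f_2)*u*u+H(f_1)*f_1^{*2}*f_2^{*2}*u.$$

Young's inequality, the Hausdorff–Young inequality and (14) finish the proof. □

The last lemma supplies the hypotheses for the lower bound.

**Lemma 4.** *Let $G$ be critical, let $\zeta_0\in\mathcal Z$ have order $m$, and let $C_0>0$. There are $\kappa,c>0$ such that, for all small $\gamma>0$, there exist generating functions $\Phi,\Psi$ of probability laws on $\{1,2,\dots\}$ with the following properties:*

*(i) $G(\Psi)=G(\Phi)+\kappa\gamma^{m+1}\big(\Phi-G(\Phi)\big)$ on $\mathbb D$;*

*(ii) the absolute values of the coefficients of $\Psi-\Phi$ sum to at most $2\gamma$;*

*(iii) $|\Psi(z)-\Phi(z)|\ge c\gamma$ whenever $z\in\mathbb D$ and $|z-\zeta_0|\le C_0\gamma$.*

**Proof.** Put $\omega_k:=\gamma(1+\gamma k)^{-2}$ for $k\ge0$. For a power series $a=\sum a_kz^k$, let $\|a\|_*:=\sup_k|a_k|/\omega_k$. We have $\sum_k\omega_k\le2$, and $\omega_j\le4\omega_k$ for $j\ge k/2$. Hence

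$$\sum_k|a_k|\le2\|a\|_*,\qquad\|ab\|_*\le16\|a\|_*\|b\|_*.$$

Define

$$W:=\frac{\sum_{k\ge1}\omega_kz^k}{\sum_{k\ge1}\omega_k},\qquad\Phi:=(1-\gamma)z+\gamma W.$$

The coefficients of $W$ satisfy $\omega_k\le W_k\le2\omega_k$ for $k\ge1$, and $\|\Phi\|_*\lesssim\gamma^{-1}$.

If a sum of $j$ positive integers equals $k$, one of them is at least $k/j$. This gives $\|\Phi^j\|_*\le j^3\|\Phi\|_*$ for $j\geq1$, and also $\|1\|_*=\gamma^{-1}$. Fix $R>1$, below the radius of convergence of $G$, such that $G'$ has no zero in $1<|z|\le R$. By Cauchy's estimates, every $A$ analytic on $|z|\le R$ satisfies $\|A(\Phi)\|_*\lesssim\gamma^{-1}\max_{|z|=R}|A|$.

For $\zeta\in\mathcal Z$, let $S:=(\zeta-(1-\gamma)z)^{-1}$. Its coefficients have modulus $(1-\gamma)^k$, so $\|S\|_*+\|zS\|_*\lesssim\gamma^{-1}$. We also have $W_1\le2\gamma$ and $\|(1-z)W-W_1z\|_*\lesssim\gamma$. Therefore $\|S\,(1-z)W\|_*\lesssim1$. Since $\zeta\ne1$, the identity

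$$(\zeta-1+\gamma)\,SW=W-(1-\gamma)\,S\,(1-z)W$$

shows that $\|SW\|_*\lesssim1$. For small $\gamma$, the Neumann series for $(\zeta-\Phi)^{-1}=S(1-\gamma SW)^{-1}$ now gives $\|(\zeta-\Phi)^{-1}\|_*\lesssim\gamma^{-1}$. In particular, $\Phi$ omits $\mathcal Z$ on $\mathbb D$.

Let $A$ be meromorphic on $|z|\le R$, with poles only in $\mathcal Z$ and of order at most $l$, where $1\le l\le m$. Partial fractions and the bounds above give

$$\|A(\Phi)\|_*\lesssim\gamma^{-l}\max_{|z|=R}|A|. \tag{15}$$

Apply this to

$$A_1:=\gamma^m\,\frac{z-G}{G'},\qquad A_j:=\gamma^{j-1}\frac{G^{(j)}}{j!\,G'}\quad(j\ge2).$$

For $j\ge2$ the poles of $A_j$ have order at most $\min\{j-1,m\}$. So (15) and Cauchy's estimates give $\|A_j(\Phi)\|_*\le C^j$ for all $j\ge1$, with $C$ independent of $\gamma$.

Consider the real power series $Y$ with $Y(0)=Y(1)=0$ and $\|Y\|_*\le2C\kappa$. Since $A_1(0)=A_1(1)=0$, the map

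$$Y\mapsto\kappa A_1(\Phi)-\sum_{j\ge2}A_j(\Phi)Y^j$$

is a contraction of this complete set when $\kappa$ is small, independently of $\gamma$. Its fixed point satisfies $\|Y\|_*\le1$ and $\|Y-\kappa A_1(\Phi)\|_*\lesssim\kappa^2$.

Put $\Psi:=\Phi+\gamma Y$. It is a generating function because $|Y_k|\le W_k$ for $k\geq1$ and $Y(0)=Y(1)=0$. Property (ii) follows from $\|Y\|_*\le1$. Taylor's formula gives (i):

$$G(\Psi)-G(\Phi)=\gamma G'(\Phi)\Big(Y+\sum_{j\ge2}A_j(\Phi)Y^j\Big)=\kappa\gamma^{m+1}\big(\Phi-G(\Phi)\big).$$

For (iii), note that $G(\zeta_0)\ne\zeta_0$. Otherwise $\zeta_0^N=\zeta_0$ almost surely, and then $G'(\zeta_0)=EN\ne0$. If $|z-\zeta_0|\le C_0\gamma$, then $|\Phi(z)-\zeta_0|\le(C_0+2)\gamma$. Hence $|A_1(\Phi(z))|\ge c_1>0$, with $c_1$ independent of $\gamma$ and $\kappa$. For small $\kappa$ we get $|Y(z)|\ge c_1\kappa/2$. □

## 3. Proofs of Main Results

**Proof of Theorem 1.** No constant in this proof depends on $d$. Since $Q$ does not vanish on the diagonal of $\mathbb D^2$, there is $c_0>0$ such that $|U|\lesssim|V|$ wherever $|U|\le2c_0$. Apply Lemma 1 to $F=(f_1^{ft},f_2^{ft})$ with $K_0=\{|z_1-z_2|\le c_0\}$ and $K_1=\{|z_1-z_2|\ge2c_0\}$. The set $E_1$ is bounded by the Riemann–Lebesgue lemma, so $|\{|U|\ge2c_0\}|\lesssim|\{|V|\ge c\}|$. Because $|U|\le2$, it follows that

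$$\|U\|_l\lesssim\|V\|_l\qquad\text{for each }1\le l<\infty. \tag{16}$$

The functions $A:=1/G'$ and $B:=(1-A(z_1)Q)/(z_1-z_2)$ are analytic near $\mathbb D$ and $\mathbb D^2$ respectively. The measures $a:=A(f_1)$ and $b:=B(f_1,f_2)$ have uniformly bounded total variation, and

$$u=a*v+b*u*u. \tag{17}$$

*Case $2\le p\le\infty$.* By the Hausdorff–Young inequality, (16) and (8),

$$\|u*u\|_p\le\|U^2\|_{p'}\lesssim\|V^2\|_{p'}\le2\|v\|_p.$$

Together with (17), this proves (4).

*Case $1<p<2$.* Fix an integer $J\ge p'/2$. Iterating (17) and using $\|u\|_1\le2$, we get $\|u\|_p\lesssim\|v\|_p+\|u^{*J}\|_p$. By interpolation between $L^1$ and $L^2$, (16) and $|V|\le2$,

$$\|u^{*J}\|_p^{p'}\lesssim\|u^{*J}\|_2^2=\|U\|_{2J}^{2J}\lesssim\|V\|_{2J}^{2J}\lesssim\|V\|_{p'}^{p'}\le\|v\|_p^{p'}.$$

*Case $p=1$.* Since $\|u\|_1\le2$, we may assume that $\|v\|_1$ is below a small constant. Then $|U|$ takes no value in $(c_0,2c_0)$. As $U$ is continuous and $U(0)=0$, we have $|U|\le c_0$ everywhere, and hence $|U|\lesssim\|v\|_1$. Thus $U$ is the unique small root of the equation $U=a^{ft}V+b^{ft}U^2$. Expanding this root gives

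$$u=\sum_{j\ge0}\mathrm{Cat}_j\;b^{*j}*(a*v)^{*(j+1)},$$

where $\mathrm{Cat}_j\le4^j$ are the Catalan numbers. The series converges in $L^1$, and its norm is $\lesssim\|v\|_1$. □

**Proof of Theorem 2.** By Theorem 1 and (6),

$$\|\hat f-f\|_p\lesssim\|G(\hat f)-h\|_p\le\Gamma(\hat f)+\Gamma(f)\le2\|\hat h-h\|_p+\eta.$$

If $f\in\mathcal F$, the data are an error-free sample from $h\in\mathcal F$. Taking $\hat h$ nearly minimax and letting $\eta\to0$ gives the upper bound.

For the lower bound, let $\tilde f$ be any estimator in model (3). Fix $f_*\in\mathcal F$, put $\lambda:=1/(2EN)$, and let $f_\lambda:=\lambda f+(1-\lambda)f_*\in\mathcal F$.

A sample of size $n$ from $G(f_\lambda)$ can be generated as follows. Draw the $n$ counts, mark each summand independently with probability $\lambda$, and draw the marked summands from $f$ and the others from $f_*$. The expected number of marks is $n/2$. So the event that there are at most $n$ marks has probability at least $1/2$, and it does not depend on $f$.

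Given $n$ error-free observations from $f$, we can therefore simulate the sample conditionally on this event. Applied to the simulated sample, $\lambda^{-1}(\tilde f-(1-\lambda)f_*)$ estimates $f$ with risk at most $2^{1/p}\lambda^{-1}\le4EN$ times the risk of $\tilde f$ at $f_\lambda$. By Jensen's inequality, averaging over the auxiliary randomness does not increase the risk. □

**Proof of Theorem 3.** We start with the upper bound. Apply Lemma 3 to $\hat f$ and $f$, with $\gamma^{m+1}=n^{-1/2}$. The triangle inequality and (6) give

$$\|\hat f-f\|_p\lesssim\Gamma(\hat f)+\Gamma(f)+n^{-1/2}\|w_f\|_{p'}\le2\Gamma(f)+n^{-1}+n^{-1/2}\|w_f\|_{p'}.$$

By Rosenthal's inequality, $E|h_n^{ft}(t)-h^{ft}(t)|^p\lesssim n^{-p/2}$ uniformly in $t$. Since $p\ge p'$, Minkowski's integral inequality yields

$$\big(E\,\Gamma(f)^p\big)^{1/p}\lesssim\big(E\|\hat h-h\|_p^p\big)^{1/p}+n^{-1/2}\|w_f\|_{p'}.$$

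The norm $\|f\|_2$ is bounded on $\mathcal F$. So the frequencies at which $\operatorname{dist}(f^{ft},\mathcal Z)$ exceeds a small constant contribute $O(1)$ to $\|w_f\|_{p'}^{p'}$. Split the others according to the dyadic size $\delta$ of $\gamma+\operatorname{dist}(f^{ft},\mathcal Z)$. By Lemma 2,

$$\|w_f\|_{p'}^{p'}\lesssim1+\sum_{\delta\text{ dyadic},\ \gamma\le\delta\le1}\delta^{\frac{d+1}2-mp'}\lesssim\ln n+\gamma^{\frac{d+1}2-mp'}.$$

Hence

$$n^{-1/2}\|w_f\|_{p'}\lesssim n^{-1/2}\ln n+\gamma^{1+\frac{d+1}{2p'}}=n^{-1/2}\ln n+n^{-\theta},$$

which proves (7). Now take $\hat h$ nearly minimax over $\mathcal F$. The classical bound $R_n^0(\mathcal F)\gtrsim n^{-s/(2s+d)}$ (see [1,2]) absorbs the term $n^{-1/2}\ln n$.

For the lower bound, Theorem 2 gives $R_n\gtrsim R_n^0$, so it remains to prove $R_n\gtrsim n^{-\theta}$. Keep $\gamma=n^{-1/(2m+2)}$, and write a zero of order $m$ as $\zeta_0=e^{-2\pi i\vartheta}$ with $0<\vartheta<1$. Let $\xi$ be the mean-zero random variable with values $\vartheta$ and $\vartheta-1$, so that $e^{-2\pi i\xi}=\zeta_0$.

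Since $r>1$, the ball $\mathcal F$ contains a sufficiently wide centred Gaussian density $b_0$. Let $b$ be its convolution with the law of $(\gamma^{-1/2}\xi,0,\dots,0)$. Consider the box

$$\Omega:=\big\{t:\ |t_1-2\pi\gamma^{1/2}|\le\gamma,\ \ |t_j|\le\gamma^{1/2}\text{ for }j\ge2\big\},$$

whose measure is of order $\gamma^{(d+1)/2}$. On $\Omega$ we have $b_0^{ft}=1+O(\gamma)$. Because $E\xi=0$, we also have $Ee^{-it_1\gamma^{-1/2}\xi}=\zeta_0+O(\gamma)$ there. Thus $|b^{ft}-\zeta_0|\le C_0\gamma$ on $\Omega$, for some $C_0$ independent of $n$.

Take $\Phi,\Psi$ from Lemma 4 and put $f_1:=\Phi(b)$ and $f_2:=\Psi(b)$. Both are convolutions of $b_0$ with probability measures, so both lie in $\mathcal F$. Let $h_i:=G(f_i)$. By Lemma 4(i) and the inequality $\pi_1f_1\le h_1$,

$$|h_2-h_1|=\kappa n^{-1/2}|f_1-h_1|\le\kappa\pi_1^{-1}n^{-1/2}h_1.$$

So $\chi^2(h_2,h_1)\lesssim1/n$, and the Kullback–Leibler divergence between the laws of the two samples is bounded. Le Cam's two-point method [20, Theorem 2.2] gives $R_n(\mathcal F)\gtrsim\|u\|_p$, where $u=f_1-f_2$.

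By Lemma 4(ii), $\|u\|_1\le2\gamma$. By Lemma 4(iii), $|U|\ge c\gamma$ on $\Omega$, so $\|u\|_2^2\gtrsim\gamma^{2+(d+1)/2}$. For $p\ge2$, Hölder's inequality gives $\|u\|_2^2\le\|u\|_1^{2-p'}\|u\|_p^{p'}$. Therefore

$$\|u\|_p\gtrsim\gamma^{1+\frac{d+1}{2p'}}=n^{-\theta}.\qquad\square$$

The next construction extends the classical examples of distinct laws with the same convolution square [19, Chapter XV].

**Proof of Theorem 4.** Let $G'(\zeta)=0$ with $|\zeta|<1$, and put $t_0:=(1,0,\dots,0)$. We first construct a density whose transform equals $\zeta$ near $t_0$.

Let $\Pi$ be a density with $\Pi^{ft}$ supported in $[-1,1]^d$ and $\Pi(x)\gtrsim(1+|x|)^{-2d}$. For example, average the Fejér density $(1-\cos x)/(\pi x^2)$ with its translate by $\pi$, and take the product over the coordinates. Put $\Pi_R:=R^{-d}\Pi(\cdot/R)$.

Choose $\kappa\in(0,1]$ and a Gaussian density $b$, not necessarily centred, with $(1-\kappa)b^{ft}(t_0)=\zeta$. Let $\chi\in C_c^\infty$ equal one near the origin, and define $k_R$ by

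$$k_R^{ft}(t):=\big((1-\kappa)b^{ft}(t)-\zeta\big)\,\chi(R(t-t_0)).$$

As a function of $R(t-t_0)$, this is $O(1/R)$ in every $C^l$ norm. Hence $|k_R|\lesssim R^{-1}\Pi_R$. For a large fixed $R$, the function

$$f_0:=(1-\kappa)b+\kappa\Pi_R-2\operatorname{Re}k_R$$

is a density with $f_0\ge\kappa\Pi_R/2$, and $f_0^{ft}=\zeta$ on a small ball $O$ around $t_0$.

Since $G'(\zeta)=0$, there are an integer $l\ge2$ and an injective analytic function $\sigma$ near zero such that $\sigma(0)=\zeta$ and $G(\sigma(x))=G(\zeta)+x^l$. Take a nonzero $\chi_1\in C_c^\infty(O)$. For $j=1,2$, define

$$k_j^{ft}:=\sigma\big(\epsilon e^{2\pi ij/l}\chi_1\big)-\zeta,\qquad f_j:=f_0+2\operatorname{Re}k_j.$$

We have $|k_j|\lesssim\epsilon\Pi_R$ and $\int k_j=0$, so $f_1$ and $f_2$ are distinct densities for small $\epsilon>0$. On $O$, both $G(f_j^{ft})$ equal $G(\zeta)+(\epsilon\chi_1)^l$. They agree on $-O$ by conjugation, and elsewhere $f_1^{ft}=f_2^{ft}$. Thus $G(f_1)=G(f_2)$.

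This identity is preserved by the dilations $f\mapsto\lambda^{-d}f(\cdot/\lambda)$. All derivatives of $f_j$ lie in $L^1\cap L^\infty$ and $r>1$, so the dilated densities belong to $B^s_{r,q}(L)$ for large $\lambda$. For every $n$, the minimax risk is at least half their $L^p$ distance.

Conversely, suppose that $G'$ has no zero in the open disc and that $G(f_1)=G(f_2)$. The transform of a density takes its values in the open disc or at $1$, and $G$ is locally injective at all these points. So the set $\{f_1^{ft}=f_2^{ft}\}$ is open. It is also closed and contains the origin, and hence equals $\mathbb R^d$. □

**Proof of Proposition 1.** We have $v=\pi_1u+k*u$, where $k$ is the nonnegative integrable function obtained by removing the constant term from $Q(f_1,f_2)$. The ball $B^s_{r,q}(L,M)$ is relatively compact in $L^1$, so $k$ ranges over a subset of a compact set $\mathcal K\subset L^1$ of nonnegative functions.

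For $k\in\mathcal K$, consider $T_ku:=\pi_1u+k*u$ as an operator from $L^p([-M,M]^d)$ to $L^p(\mathbb R^d)$. Its second term is compact, being a norm limit of convolutions with functions in $C_c^\infty$. The operator $T_k$ is injective, because $u^{ft}$ is entire and $\pi_1+k^{ft}\ne0$ near the origin.

An injective compact perturbation of a positive multiple of an isometry is bounded below. The best lower bound of $T_k$ is a Lipschitz function of $k\in L^1$, so it has a positive minimum on $\mathcal K$. □

## 4. Conclusions

This paper studies the convolution structure model when the noise consists of copies of the unknown signal and the number of summands has a known law with an exponential moment. Without support or moment restrictions on the signal, the critical points of the generating function decide the problem. If there are none in the closed unit disc, the minimax $L^p$ risk over every admissible class has the error-free order. Critical points on the circle add the term $n^{-\theta}$ over Besov balls for $2\le p<\infty$, and a critical point inside the disc destroys identifiability.

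Three questions remain open. The critical rate for $p<2$ is not determined here. The constant in Lemma 1 is of tower type, so the constants in our upper bounds are not suited to numerical use. Finally, the estimator is defined by a nonconvex minimization, and we make no claim about computing it efficiently.
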